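\documentclass[12pt,letterpaper]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\Pr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Distribution of Truly Parallel Time\\ in Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sequence of $m$ uniformly random pairwise interactions among $n$ agents is said to take {\em parallel time} $t=m/n$. If each interaction must wait for the earlier interactions of its two agents, then the number of parallel steps really needed is the length $D$ of a longest dependency chain. Czumaj and Lingas determined $\E D$ up to a constant factor for $m=n$ and for $m=\Omega(n\log n)$. We give an explicit $\kappa=\kappa(n,m)$ such that $\E|D-\kappa|=O(1+t/\log^2n)$ for all $m\ge n$. For $n\le m=o(n\log^2n)$ we show that $D$ asymptotically obeys a discrete Gumbel law, and that in this range it is concentrated on two values if and only if $m=o(n\log n)$. For a single round of $n$ interactions, $\Pr[D<k]=\exp(-n4^{k-1}/(e^2k!))+o(1)$, and we determine $\E D$ up to an additive $o(1)$.
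\end{abstract}

\section{Introduction}

A population protocol \cite{AA} is run by $n$ agents. A scheduler repeatedly draws a pair of distinct agents, uniformly and independently of the past, and the two agents change their states according to a common transition function. An execution with $m$ interactions has {\em parallel time} $t=m/n$, and $n$ consecutive interactions form a {\em round}.

The name suggests that about $t$ parallel steps suffice for such an execution. Czumaj and Lingas \cite{CL21} examined this when the transition function is a black box, so that an interaction takes one step and must wait for all earlier interactions of its two agents. Call a subsequence of interactions a {\em dependency chain} if any two consecutive members share an agent. Its length is the number of its members. Let $D=D(n,m)$ be the maximum length of a chain. Then $D$ steps are necessary, and $D$ steps suffice if every interaction is performed as early as possible.

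The main result of \cite{CL21} is that $\E D=\Theta(\frac{\log n}{\log\log n})$ for one round. The journal version \cite{CL23} adds that $\E D=\Theta(t)$ for $m=\Omega(n\log n)$. An earlier bound $O(t\log n)$, for polynomial $m$, is due to Brown and Fawzi \cite{BF}. We know of no sharper rigorous results; see \cite{Mi} for a recent use of the bound from \cite{CL23}.

We replace the constant factors by additive errors. All logarithms are natural. Let $\gamma=4.311\ldots$ be the root greater than $2$ of $\gamma\log(2e/\gamma)=1$. Let $K$ be the unique root greater than $2\gamma t$ of
\begin{equation}\label{eq:K}
K\log\frac{K}{4et}+2t=\log n,
\end{equation}
and put
\[
\beta=\log\frac{K}{4t},\qquad \rho=1-\frac{2\gamma t}{K},\qquad
\kappa=K-\frac1\beta\log\frac{\sqrt K}{\rho^2}.
\]
We prove in Theorem~\ref{th:main} that, for all $m\ge n$,
\[
\E|D-\kappa|=O\Big(1+\frac{t}{\log^2n}\Big).
\]
This locates $D$ within an additive constant up to $m=O(n\log^2n)$, and it gives the leading term for every $m\ge n$. For example, if $t/\log n\to\infty$, then a round costs on average $2\gamma+o(1)=8.622\ldots+o(1)$ parallel steps.

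For $n\le m=o(n\log^2n)$, the same theorem gives the distribution:
\[
\Pr[D<k]=\exp\big(-\chi e^{\beta(\kappa-k)}\big)+o(1).
\]
Here $\chi=\chi(n,m)$ is defined by a recurrence and lies between two positive constants. For $m=o(n\log n)$ it tends to $1/(4\sqrt{2\pi})$, and $D$ takes one of two consecutive values with probability $1-o(1)$. In that case, which includes a single round, we also obtain $\E D$ up to $o(1)$ (Corollaries \ref{cor:two} and~\ref{cor:round}).

The proof cuts the execution in the middle and compares each half with a random binary tree. Several ingredients come from earlier work. The agent heights defined below form the {\em clock model} of van Zon, van Beijeren and Dellago \cite{ZBD}, who derived its speed $\gamma$ by a non-rigorous mean-field argument. The constant $\gamma$ is also the one in Devroye's theorem on the height of binary search trees \cite{De}. Modelling a finite population by a cutoff, and the sinusoidal profile in Lemma~\ref{lem:wave}, are ideas of Brunet and Derrida \cite{BD}. Broutin, Kam\v{c}ev and Lugosi \cite{BKL} join two half-paths in a related problem on temporal graphs. Apart from textbook facts, we rely on one tail bound of A\"{\i}d\'ekon \cite{Ai} and on the Harris inequality. Both are stated where they are used.

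\section{Dependency Chains and Heights of Random Trees}

Throughout, $n$ is sufficiently large, $t\ge1$, $L=\log n$ and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The {\em height} $h_v$ of an agent $v$ after a sequence of interactions is the maximum length of a chain whose last member involves $v$, or $0$ if there is none. An interaction of $v$ and $v'$ replaces both heights by $1+\max(h_v,h_{v'})$.

\begin{remark}\label{rem:cut}
Cut a sequence of interactions into two parts. Let $h_v$ be the height of $v$ after the first part, and $h'_v$ its height after the second part alone, read backwards. Then the maximum length of a chain is $\max_v(h_v+h'_v)$.
\end{remark}
\begin{proof}
Chains realizing $h_v$ and $h'_v$ can be concatenated. Conversely, if a chain meets both parts, then its two members next to the cut share an agent $v$, so its length is at most $h_v+h'_v$. A chain inside one part has length at most some $h_v$ or $h'_v$.
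\qed
\end{proof}

We first record the sizes of our parameters. Put
\[
\lambda=\log(\gamma/2)=1-1/\gamma=0.768\ldots,\qquad a=K/2=2te^\beta,\qquad \omega=\rho\sqrt a .
\]
Note that $\rho=1-e^{\lambda-\beta}$. Equation (\ref{eq:K}) says that $L=\int_{2\gamma t}^K\log\frac{x}{4t}\,dx$. The integrand is concave and grows from $\lambda$ to $\beta$ on an interval of length $\rho K$. Hence
\begin{equation}\label{eq:par}
\max(\lambda\rho K,\ \beta\rho a)\le L\le\beta\rho K .
\end{equation}
It follows in turn that $K\le2\gamma t+L/\lambda$, $\beta=O(\log L)$, $\rho K\ge cL/\log L$, and $0\le K-\kappa=O(\log K)$. Also, $\beta\to\infty$ if $t=o(L)$, while $\beta=O(1)$ if $t=\Omega(L)$.

For $t\le L$ we have $\rho=\Theta(1)$. For $t\ge L$ we have $K=\Theta(t)$, $\rho=\Theta(L/t)$ and $\omega=\Theta(L/\sqrt t)$. In particular, $\omega\to\infty$ whenever $t=o(L^2)$. Finally, for fixed $\delta>0$ and $t\ge\delta L^2$, we get $\beta=\lambda+O(1/L)$ and
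\begin{equation}\label{eq:long}
K=2\gamma t+\frac L\lambda+O(1),\qquad
\kappa=2\gamma t+\frac{L-3\log L}{\lambda}+O\Big(\frac t{L^2}\Big).
\end{equation}

If we trace the past of an agent backwards and ignore repeated agents, we see a {\em Yule tree}. Its root has generation $0$ and is born at time $0$. Each individual splits into two children after an independent exponential time of mean $1$. Let $H_s$ be the largest generation born by time $s$, let $H'_s$ be an independent copy, and put $u_j(s)=\Pr[H_s\ge j]$. Then $u_j=1$ for $j\le0$, and for $j\ge1$
\begin{equation}\label{eq:u}
u_j(s)=\int_0^se^{-(s-r)}g(u_{j-1}(r))\,dr,\qquad\text{where } g(x)=2x-x^2 .
\end{equation}
We shall compare $D$ with the maximum of $n$ independent copies of $H_t+H'_t$, so the quantity to estimate is
\[
\mu_k=n\Pr[H_t+H'_t\ge k].
\]

We use the following result \cite[Corollary 3.5 of the arXiv version]{Ai}. Consider a supercritical non-lattice branching random walk with positions $U(x)$ such that $\E\sum_{|x|=1}e^{-U(x)}=1$ and $\E\sum_{|x|=1}U(x)e^{-U(x)}=0$, where $|x|$ is the generation of $x$. Under moment conditions that hold when the number of children is bounded and the displacements are bounded below,
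\[
\Pr\Big[\min_{|x|=j}U(x)\le\tfrac32\log j-z\Big]\le C(1+z)e^{-z}\qquad(j\ge1,\ z\ge0).
\]
These hypotheses hold for $U(x)=\lambda(\gamma T_x-|x|)$, where $T_x$ is the birth time of $x$, because $2e^\lambda=1+\gamma\lambda=\gamma$. Taking $z=\frac32\log j+\lambda(j-\gamma s)$ gives
\begin{equation}\label{eq:aid}
u_j(s)\le Cj^{-5/4}e^{\lambda(\gamma s-j)}\qquad\text{for }\gamma s\ge j\ge1 ,
\end{equation}
the case $z<0$ being trivial.

For $\alpha\ge\lambda$ define
\[
\psi(\alpha)=2e^\alpha-1,\qquad V_\alpha(j,s)=\alpha j-\psi(\alpha)s,\qquad\rho_\alpha=1-e^{\lambda-\alpha}.
\]
The line $\gamma\alpha$ is tangent to the convex function $\psi$ at $\lambda$, so $\psi(\alpha)\ge\gamma\alpha$. Also $\rho_\beta=\rho$ and $V_\beta(a,t)=L/2$.

\begin{lemma}\label{lem:tail}
Let $\alpha\ge\lambda$ and $s\ge0$. Then $u_j(s)\le e^{-V_\alpha(j,s)}$ for every integer $j$, and
\[
u_j(s)\le C\Big(\frac{\rho_\alpha}{\sqrt j}+\frac1j\Big)e^{-V_\alpha(j,s)}\qquad\text{for }j\ge1 .
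\]
\end{lemma}
\begin{proof}
The case $j\le0$ is trivial. Let $T_1<T_2<\cdots$ be the splitting times along a fixed line of descent. Let $\tP$ be the law under which their increments are exponential of rate $2e^\alpha$ instead of $1$. Comparing densities gives $2^l\,\E F=\tE[e^{-V_\alpha(l,T_l)}F]$ for any nonnegative function $F$ of $T_1,\dots,T_l$. Thus
\begin{equation}\label{eq:first}
u_j(s)\le2^j\Pr[T_j\le s]=e^{-V_\alpha(j,s)}\,\tE\big[e^{-\psi(\alpha)(s-T_j)};\,T_j\le s\big],
\end{equation}
which proves the first bound.

Under $\tP$ the density of $\psi(\alpha)T_j$ is at most $C/\sqrt j$. So (\ref{eq:first}) also proves the second bound when $\rho_\alpha\ge\frac12$. Put $y=j-\gamma s$. If $y\le0$, then $V_\alpha(j,s)\le\alpha y\le\lambda y$, and the second bound follows from (\ref{eq:aid}).

Assume now that $\rho_\alpha<\frac12$ and $y>0$. Let $W_l=l-\gamma T_l$, with $W_0=0$, and let $\sigma$ be the first $l$ with $W_l\ge y$. If an individual of generation $j$ is born by time $s$, then $\sigma\le j$ on its line of descent. A union bound over its ancestor of generation $\sigma$ gives
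\[
u_j(s)\le\sum_{l=1}^j2^l\,\E[u_{j-l}(s-T_l);\,\sigma=l].
\]
On $\{\sigma=l\}$ we have $y\le W_l<y+1$, that is, $j-l\le\gamma(s-T_l)<j-l+1$. Hence $V_\alpha(j-l,s-T_l)\le0$, and (\ref{eq:aid}) gives $u_{j-l}(s-T_l)\le C(j-l+1)^{-5/4}$. Changing the measure, we obtain
\begin{equation}\label{eq:hit}
u_j(s)\,e^{V_\alpha(j,s)}\le C\sum_{l=1}^j(j-l+1)^{-5/4}\,\tP[\sigma=l].
\end{equation}

Under $\tP$ the steps of $W$ are distributed as $1-(1-\rho_\alpha)\xi$, with $\xi$ standard exponential. They have mean $\rho_\alpha$ and variance at most $1$, and their positive part has mean at least $1/e$. Let $q_l=\tP[W_1,\dots,W_l>0]$, which is non-increasing in $l$. By reversing the order of the steps (see \cite[Ch.~XII]{Fe}), $q_l$ is also the probability that $W_l$ exceeds all earlier values. After such a record, the next step raises the running maximum by its positive part. With Doob's inequality this gives
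\[
lq_l/e\le\tE\max_{0\le i\le l}W_i\le\rho_\alpha l+2\sqrt l .
\]
If $\sigma=l$, then $W_l$ is a record lying in $[y,y+1)$. Reverse the steps and condition on the first $\lfloor l/2\rfloor$ of them. The sum of the others has density at most $C/\sqrt l$, so
\[
\tP[\sigma=l]\le Cq_{\lfloor l/2\rfloor}/\sqrt l\le C(\rho_\alpha/\sqrt l+1/l).
\]
The terms of (\ref{eq:hit}) with $l\ge j/2$ therefore sum to at most $C(\rho_\alpha/\sqrt j+1/j)$. The other terms sum to at most $Cj^{-5/4}$.
\qed
\end{proof}

For $j\ge1$ define $\theta_j$ by $u_j(t)=\frac12\theta_je^{-t}(2t)^j/j!$. The proof of part (c) below combines size-biasing along a line of descent, as in \cite{LPP}, with the cyclic shifts familiar from ballot theorems.

\begin{lemma}\label{lem:theta}
For every integer $j\ge\gamma t$:
\begin{enumerate}
\item[(a)] $\theta_j=1+O(t/j)$;
\item[(b)] $\theta_j\le\theta_{j+1}+2u_j(t)+2/j$;
\item[(c)] $\theta_j\ge\frac13(1-\gamma t/j)$.
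\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_1<\dots<s_j$ be $j$ independent uniform points of $[0,t]$, sorted. Unfolding (\ref{eq:u}) with $g(x)=2x(1-x/2)$ gives
\begin{equation}\label{eq:theta}
\theta_j=\E\Big[e^{s_1}\prod_{i=2}^j\big(1-\tfrac12u_{i-1}(s_i)\big)\Big].
\end{equation}
As $\Pr[s_1>x]\le e^{-xj/t}$, we have $\E e^{s_1}\le(1-t/j)^{-1}$ and $\E e^{2s_1}\le2$. The gaps between the points are exchangeable, so $\E e^{s_2}\le2$ by the Cauchy--Schwarz inequality.

(a) The upper bound follows from that on $\E e^{s_1}$. For the lower bound we may assume $t/j\le\frac1{16}$. We have $u_i(s)\le(2s)^i/i!$ and $\E s_{i+1}^i\le(t/j)^i(2i)!/i!$. Hence $1-\theta_j\le\sum_{i\ge1}\binom{2i}i(2t/j)^i=O(t/j)$.

(b) Generate the $j$ points by deleting a random one from $j+1$ uniform points. Deletion cannot decrease the $i$-th smallest point. So the product for $j$ points exceeds the product for $j+1$ points by at most $u_j(t)$, which accounts for the last factor of the latter. The smallest point changes with probability $1/(j+1)$, and it is then replaced by the second smallest. Now use $\E e^{s_1}\le\E e^{s_2}\le2$ for $j+1$ points.

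(c) Let $Z$ count the individuals of generation $j-1$ that split by time $t$, and let $T_l$ be as in Lemma~\ref{lem:tail}. By symmetry,
\[
u_j(t)=\Pr[Z\ge1]=2^{j-1}\,\E[1/Z;\,T_j\le t].
\]
Condition on $T_1,\dots,T_j$ with $T_j\le t$, and write $s_i=t-T_{j+1-i}$ and $S_i=i-\gamma s_i$. For $2\le i\le j$, the subtree leaving our line at time $T_{j+1-i}$ contributes at most $e^{-\lambda(S_i-1)}$ to the expectation of $Z$, by the equality in (\ref{eq:first}) with $\alpha=\lambda$. The line itself contributes $1\le e^{-\lambda(S_1-1)}$. The joint density of $T_1,\dots,T_j$ is $e^{-T_j}\ge e^{-t}$. So Jensen's inequality yields
\[
\theta_j\ge e^{-\lambda}\,\E\Big[1\Big/\sum_{i=1}^je^{-\lambda S_i}\Big],
\]
where the $s_i$ are again sorted uniform points.

Extend $S$ by $S_0=0$ and $S_{i+j+1}=S_i+(j+1-\gamma t)$, and put $\Sigma_l=\sum_{i\ge l}e^{-\lambda S_i}<\infty$. The $j+1$ gaps are exchangeable, so the increments of $S$ are stationary. Thus the ratios $\Sigma_l/\Sigma_{l+1}$, $0\le l\le j$, are identically distributed. Their product is $e^{\lambda(j+1-\gamma t)}$. Since $\Sigma_0=1+\Sigma_1$,
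\[
\E\frac1{\Sigma_1}\ge\E\log\frac{\Sigma_0}{\Sigma_1}=\lambda\Big(1-\frac{\gamma t}{j+1}\Big).
\]
Finally, $\Sigma_1\ge\sum_{i=1}^je^{-\lambda S_i}$ and $\lambda e^{-\lambda}>\frac13$.
\qed
\end{proof}

\begin{lemma}\label{lem:window}
Let $s\ge1$, $\alpha>\lambda$ and $x=2se^\alpha$, and suppose that $\rho_\alpha\sqrt x\ge1$. Then, for all integers $j$ and $k$,
\begin{align*}
u_j(s)\,e^{V_\alpha(j,s)}&\le C\rho_\alpha x^{-1/2}e^{-|j-x|/(2\sqrt x)},\\
\Pr[H_s+H'_s\ge k]&\le C\rho_\alpha^2x^{-1/2}e^{-V_\alpha(k,2s)}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\eps=\pm x^{-1/2}$, with the sign of $j-x$. Since $|\eps|\le\rho_\alpha\le\alpha-\lambda$, Lemma~\ref{lem:tail} applies to $\alpha+\eps$, and $\rho_{\alpha+\eps}\le2\rho_\alpha$. Moreover,
\[
V_{\alpha+\eps}(j,s)-V_\alpha(j,s)=\eps j-x(e^\eps-1)\ge|j-x|/\sqrt x-1 .
\]
For $j\ge x/2$ use the second bound of Lemma~\ref{lem:tail} and $1/x\le\rho_\alpha x^{-1/2}$. For $j<x/2$ use its first bound and $e^{-\sqrt x/4}\le C/x$. This proves the first claim. The second follows from $\Pr[H_s+H'_s\ge k]\le\sum_iu_i(s)u_{k-i}(s)$ and the Cauchy--Schwarz inequality.
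\qed
\end{proof}

We now specialize to $s=t$ and $\alpha=\beta$. Put
\[
f_j=u_j(t)\,e^{V_\beta(j,t)},\qquad J_R=\{j\in\mathbb Z:|j-a|\le R\sqrt a\}\quad(R\ge1).
\]
For $j\ge1$ we have $f_j=\frac12\theta_j\pi_j$, where $\pi_j=e^{-a}a^j/j!$. Since $V_\beta(k,2t)=L+\beta(k-K)$, Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:fup}
f_j\le C\rho a^{-1/2}e^{-|j-a|/(2\sqrt a)},\qquad\mu_k\le Ce^{\beta(\kappa-k)}\qquad\text{if }\omega\ge1 .
\end{equation}
If $\omega\ge2R$, then $j-\gamma t\ge\rho a/2$ on $J_R$. So Lemma~\ref{lem:theta}(c) and Stirling's formula give a constant $c_R>0$ such that
\begin{equation}\label{eq:flow}
f_j\ge c_R\,\rho a^{-1/2}\qquad\text{if }j\in J_R\text{ and }\omega\ge2R .
\end{equation}
Expanding $\mu_k=n\sum_iu_i(t)(u_{k-i}(t)-u_{k-i+1}(t))$, we get
\begin{equation}\label{eq:mu}
\mu_k=\chi_ke^{\beta(\kappa-k)},\qquad\text{where }\chi_k=\frac{\sqrt K}{\rho^2}\sum_{i\in\mathbb Z}f_i\,(f_{k-i}-e^{-\beta}f_{k-i+1}).
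\end{equation}
Define $\chi=\chi_{\lceil\kappa\rceil}$.

\begin{lemma}\label{lem:mu}
Let $t=o(L^2)$ and $k=\kappa+O(1)$. Then $c\le\chi\le C$ and $\mu_k=(1+o(1))\chi e^{\beta(\kappa-k)}$. If $t=o(L)$, then $\chi\to1/(4\sqrt{2\pi})$ and $\mu_k=(1+o(1))\frac n4e^{-2t}(4t)^k/k!$.
\end{lemma}
\begin{proof}
By (\ref{eq:fup}), $\sum_jf_j^2\le C\rho^2a^{-1/2}$. We claim that
\begin{equation}\label{eq:grad}
\sum_j(f_{j+1}-f_j)^2=o(\rho^2a^{-1/2}).
\end{equation}
Fix $R$. On $J_R$ we have $\theta_j=O_R(\rho)$ by (\ref{eq:fup}), and $u_j(t)\le n^{-1/2+R/\omega}$ by Lemma~\ref{lem:tail} and (\ref{eq:par}). So $\theta_j-\theta_{j+1}\le C/a$ there, by Lemma~\ref{lem:theta}(b). The decreases of $\theta$ on $J_R$ thus sum to $O_R(a^{-1/2})=O_R(\rho)$, and its total variation on $J_R$ is $O_R(\rho)$.

The sequence $\pi$ is unimodal with maximum $O(a^{-1/2})$. Hence $f$ has total variation $O_R(\rho a^{-1/2})$ on $J_R$, and $J_R$ contributes $O_R(\rho^2/a)$ to the sum in (\ref{eq:grad}). By (\ref{eq:fup}), the rest contributes at most $Ce^{-R}\rho^2a^{-1/2}$. Since $a\to\infty$ and $R$ is arbitrary, (\ref{eq:grad}) follows.

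By (\ref{eq:grad}) and the Cauchy--Schwarz inequality, $\chi_{k+1}-\chi_k=o(1)$ and
\[
\chi_k=(1-e^{-\beta})\frac{\sqrt K}{\rho^2}\sum_if_if_{k-i}+o(1).
\]
Since $k=2a+O(\log a)$, the bounds (\ref{eq:fup}) and (\ref{eq:flow}) give $c\le\chi_k\le C$. This proves the first assertion.

If $t=o(L)$, then $\beta\to\infty$ and $\rho\to1$. By Lemma~\ref{lem:theta}(a), $\theta_j\to1$ uniformly on each $J_R$. Discarding the tails as above, we get
\[
\chi_k=\frac{\sqrt K}4\sum_{i=0}^k\pi_i\pi_{k-i}+o(1)=\frac{\sqrt K}4\cdot\frac{e^{-K}K^k}{k!}+o(1)=\frac1{4\sqrt{2\pi}}+o(1).
\]
Substitute the middle expression in (\ref{eq:mu}), and use $Ke^{-\beta}=4t$ and $\beta K-K=L-2t$.
\qed
\end{proof}

\section{A Lower Bound on Parallel Time Required by $m$ Interactions}

Let $X_j(s)$ be the fraction of agents of height at least $j$ after $\lfloor ns/2\rfloor$ interactions. Thus $X_j(t)$ describes the first half of the execution. Our first lemma turns lower bounds on these fractions into a lower bound on $D$.

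\begin{lemma}\label{lem:match}
Let $x_j\ge0$ be non-increasing on an interval $J$ of integers. Suppose that with probability at least $1-1/n$ we have $X_j(t)\ge x_j$ for all $j\in J$. Then, with $I=\{i:\ i,\,k-i,\,k-i+1\in J\}$,
\[
\Pr[D<k]\le\exp\Big(-n\sum_{i\in I}x_i(x_{k-i}-x_{k-i+1})\Big)+\frac2n .
\]
\end{lemma}
\begin{proof}
Apply Remark~\ref{rem:cut} to two parts of $\lfloor m/2\rfloor$ interactions each. The vectors $h$ and $h'$ are independent and have the same distribution, which is invariant under permuting the agents. Let $X'_j$ be the fraction of agents with $h'_v\ge j$. Condition on $h$ and on the multiset of entries of $h'$. These entries are then dealt to the agents uniformly at random.

Deal them in order of decreasing $h_v$. For $D<k$ to hold, agent $v$ must avoid the $nX'_{k-h_v}$ entries that are at least $k-h_v$. If all earlier agents have avoided theirs, none of these entries has been used. So the conditional probability of $D<k$ is at most $\prod_v(1-X'_{k-h_v})\le\exp(-\sum_vX'_{k-h_v})$.

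With probability at least $1-2/n$, both $X_j(t)\ge x_j$ and $X'_j\ge x_j$ hold on $J$. Then, by telescoping,
\[
X'_{k-h_v}\ge\sum_{i\in I,\ i\le h_v}(x_{k-i}-x_{k-i+1}).
\]
Summing over $v$ counts the term $i$ at least $nx_i$ times.
\qed
\end{proof}

The fractions $X_j$ follow the recurrence (\ref{eq:u}) only while they are well above $1/n$. We therefore add a cutoff $\zeta=n^{-0.9}$. Put $w_0=\bar w_0=1$ and, for $j\ge1$,
\[
\bar w_j(s)=\int_0^se^{-(s-r)}g(w_{j-1}(r))\,dr,\qquad w_j(s)=(\bar w_j(s)-\zeta)_+ .
\]
On $[0,1]$ the function $g$ is increasing, concave and $2$-Lipschitz. In particular, $w_j\le\bar w_j\le u_j$.

\begin{lemma}\label{lem:cutoff}
Let $\eta=n^{-0.05}$. With probability at least $1-1/n$, for all $1\le j\le L^5$ and $s\ge0$,
\[
X_j(s)\ge(1+\eta)^{-j}w_j(s)=(1-o(1))\,w_j(s).
\]
\end{lemma}
\begin{proof}
Fix $j$. Let $\Gamma(s)$ be the fraction of pairs containing an agent of height at least $j-1$, so $\Gamma\ge g(X_{j-1})$. An interaction increases $nX_j$ by some $\Delta\in\{0,1,2\}$ with conditional mean $2(\Gamma-X_j)$. Put
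\[
B(s)=\int_0^s(\Gamma(r)-X_j(r))\,dr,\qquad M=X_j-B .
\]
At the times $s=2l/n$, $l=0,1,\dots$, the value $nB(s)$ is the sum of the conditional means so far. Between two such times $B$ grows by at most $2/n$.

For $|x|\le\frac12$ we have $e^{x\Delta}\le1+(x+2x^2)\Delta$. So $\exp(xnX_j-(x+2x^2)nB)$ is a supermartingale along these times, and it ever exceeds $n^2$ with probability at most $n^{-2}$. Take $x=\pm\eta/8$. With probability at least $1-2n^{-2}$, we get $|M|\le\frac\eta4B+\frac{17L}{\eta n}$ at all times. As $B\le X_j+|M|$, this implies $|M|\le\frac\eta2X_j+\frac\zeta4$.

Since $B'+B=\Gamma-M$, we have $X_j(s)=M(s)+\int_0^se^{-(s-r)}(\Gamma(r)-M(r))\,dr$. As $X_j$ is non-decreasing, it follows that
\[
(1+\eta)X_j(s)\ge\int_0^se^{-(s-r)}g(X_{j-1}(r))\,dr-\zeta/2 .
\]
With probability at least $1-1/n$ this holds for all $j\le L^5$. The lemma follows by induction on $j$, using $(1+\eta)^j\le2$ and $g(px)\ge pg(x)$ for $0\le p\le1$.
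\qed
\end{proof}

We need $w_j(t)$ only where it is about $n^{-1/2}$. The next lemma shows that the cutoff has little effect there while $t$ is small compared with $L^2$.

\begin{lemma}\label{lem:cost}
If $t\le L^2$ and $\omega\ge1$, then $w_j(t)\,e^{V_\beta(j,t)}\ge f_j-C/a$ for $1\le j\le2a$.
\end{lemma}
\begin{proof}
Let $0\le s\le t$, and suppose first that $V_\beta(i,s)\ge0.8L$. Put $d=i-as/t$. Since $V_\beta(i,s)=\beta d+sL/(2t)$, (\ref{eq:par}) gives $d\ge0.3L/\beta\ge0.3\rho a$. For $\eps=i^{-1/2}$,
\[
V_{\beta+\eps}(i,s)-V_\beta(i,s)=\eps i-(as/t)(e^\eps-1)\ge\eps d-1 .
\]
Apply Lemma~\ref{lem:tail} with $\alpha=\beta+\eps$, noting that $\rho_\alpha\le\rho+\eps$ and $(\rho a)^2\ge a$. For an absolute constant $C_0$ we get
\begin{equation}\label{eq:far}
u_i(s)\,e^{V_\beta(i,s)}\le C(\rho\eps+\eps^2)e^{-\eps d}\le C\Big(\frac\rho d+\frac1{d^2}\Big)\le\frac{C_0}a .
\end{equation}

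We now show by induction on $i\ge0$ that, for all $s\le t$,
\[
(u_i(s)-w_i(s))\,e^{V_\beta(i,s)}\le C_0/a+in^{-0.1}.
\]
This is clear for $i=0$, and it follows from (\ref{eq:far}) when $V_\beta(i,s)\ge0.8L$. Otherwise $\zeta e^{V_\beta(i,s)}\le n^{-0.1}$, and the inductive step follows from the two inequalities
\begin{gather*}
u_i(s)-w_i(s)\le\zeta+2\int_0^se^{-(s-r)}(u_{i-1}(r)-w_{i-1}(r))\,dr,\\
2\int_0^se^{-(s-r)}e^{-V_\beta(i-1,r)}\,dr\le e^{-V_\beta(i,s)}.
\end{gather*}
Finally, $2an^{-0.1}\le1/a$, because $a=O(L^2)$.
\qed
\end{proof}

The loss $C/a$ equals $(C/\omega)\rho a^{-1/2}$. For $R=1$ it is at most half of the bound (\ref{eq:flow}) once $\omega$ exceeds a suitable constant $\omega_0\ge2$. From now on we fix $\delta\in(0,10^{-5}]$ such that $\omega\ge\omega_0$ for all real $t\in[1,\delta L^2]$. Then
\begin{equation}\label{eq:short}
w_j(t)\ge\frac{c\rho}{\sqrt{an}}\,e^{-\beta(j-a)}\qquad\text{for }t\le\delta L^2\text{ and }|j-a|\le\sqrt a .
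\end{equation}
After time $\delta L^2$, a profile of this kind keeps moving at speed $\gamma-O(L^{-2})$.

\begin{lemma}\label{lem:wave}
For $t\ge\delta L^2$ there are $A=\Theta(n^{-1/2}L^{-2})$, $b=\Theta(L)$ and $z$ with $2z=2\gamma t+L/\lambda+O(t/L^2)$ such that $w_j(t)\ge Ae^{-\lambda(j-z)}$ for $|j-z|\le b$.
\end{lemma}
\begin{proof}
Let $a_0$ be the value of $a$ at $t_0=\delta L^2$, and let $b=\sqrt{a_0}/3$. Then $b=\Theta(L)$ and $3b\le0.01L$. At $t_0$ we have $\rho=\Theta(1/L)$ and $\beta=\lambda+O(1/L)$. So (\ref{eq:short}) provides $A=\Theta(n^{-1/2}L^{-2})$ with
\begin{equation}\label{eq:init}
w_j(t_0)\ge2Ae^{-\lambda(j-a_0)}\qquad\text{for }|j-a_0|\le3b .
\end{equation}
Put $F(x)=\cos(x/b)+\frac12$ and $\Phi(x)=Ae^{-\lambda x}F(x)$. Let $\phi=\Phi$ for $|x|\le2\pi b/3$ and $\phi=0$ elsewhere. Then $\phi$ is continuous and nonnegative, and $\phi\ge\Phi$ for $|x|\le3b$.

Let $\eps=\gamma/(2\lambda b^2)$ and $\nu=\gamma-\eps$. By $2e^\lambda=1+\gamma\lambda=\gamma$ and Taylor's formula,
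\begin{align*}
&2\Phi(x-1)-\Phi(x)+\nu\Phi'(x)\\
&\quad=Ae^{-\lambda x}\big[\gamma\big(F(x-1)-F(x)+F'(x)\big)+\eps\lambda F(x)-\eps F'(x)\big]\\
&\quad=Ae^{-\lambda x}\big[\gamma/(4b^2)+O(b^{-3})\big].
\end{align*}
For $|x|\le3b$ this is at least $n^{-0.52}$, whereas $\phi^2+2\zeta=O(n^{-0.9})$ everywhere. Hence
\begin{equation}\label{eq:sub}
\phi(x)-\nu\phi'(x)\le g(\phi(x-1))-2\zeta\qquad\text{whenever }\phi(x)>0 .
\end{equation}

Let $z(s)=a_0+\nu(s-t_0)$. We show by induction on $j\ge0$ that $\bar w_j(s)\ge\phi(j-z(s))$ for all $s\ge t_0$. The case $j=0$ is trivial. For $j\ge1$ the inductive hypothesis gives
\[
\bar w_j'(s)+\bar w_j(s)=g(w_{j-1}(s))\ge g(\phi(j-1-z(s)))-2\zeta .
\]
By (\ref{eq:sub}), the function $e^s(\bar w_j(s)-\phi(j-z(s)))$ is non-decreasing on the interval of those $s\ge t_0$ for which $\phi(j-z(s))>0$. It is nonnegative at the left end of this interval, either by (\ref{eq:init}) or because $\phi$ vanishes there. This completes the induction.

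Take $z=z(t)$, which has the stated value by (\ref{eq:long}). For $|j-z|\le b$ we get $w_j(t)\ge\phi(j-z)-\zeta\ge Ae^{-\lambda(j-z)}$, since $\cos1+\frac12>1.04$.
\qed
\end{proof}

\begin{theorem}\label{th:lower}
For all $m\ge n$, $\E D\ge\kappa-O(1+t/L^2)$. Moreover, if $t=o(L^2)$ and $k=\kappa+O(1)$, then $\Pr[D<k]\le e^{-\mu_k}+o(1)$.
\end{theorem}
\begin{proof}
We begin with the second assertion. Fix $R$. Since $\omega\to\infty$, Lemma~\ref{lem:cost} and (\ref{eq:flow}) give $w_j(t)=(1-o(1))u_j(t)$ uniformly on $J_R$. By Lemma~\ref{lem:cutoff}, we may apply Lemma~\ref{lem:match} with $J=J_R$ and $x_j=(1-\eps_n)u_j(t)$ for some $\eps_n\to0$. Up to the factor $(1-\eps_n)^2$, the resulting sum is the part of (\ref{eq:mu}) with $i\in I$. The omitted terms have $|i-a|\ge R\sqrt a/2$. By (\ref{eq:fup}) they contribute $O(e^{-R/4})$ to $\chi_k$, while $\chi_k\ge c$. As $R$ is arbitrary, $\Pr[D<k]\le e^{-(1-o(1))\mu_k}+2/n=e^{-\mu_k}+o(1)$.

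Next let $t\le L^4$. By Lemma~\ref{lem:cutoff}, the hypothesis of Lemma~\ref{lem:match} holds for $x_j=\frac12Ae^{-\alpha(j-z)}$ on $J=\{j:|j-z|\le b\}$, with the following parameters.
\begin{itemize}
\item If $t\le\delta L^2$, use (\ref{eq:short}): take $\alpha=\beta$, $z=a$, $b=\sqrt a$ and $A=c\rho/\sqrt{an}$. Put $\kappa'=\kappa$.
\item If $t>\delta L^2$, take $\alpha=\lambda$ and $z,b,A$ from Lemma~\ref{lem:wave}. Put $\kappa'=2z-\frac3\lambda\log L$, which is $\kappa+O(t/L^2)$ by (\ref{eq:long}).
\end{itemize}
In both cases $nA^2b\ge ce^{\alpha(\kappa'-2z)}$, $b\ge L^{1/3}$ and $0\le2z-\kappa'=O(\log b)$. For $|k-2z|\le b$ the set $I$ has at least $b/2$ elements, and each contributes at least $\frac18A^2e^{\alpha(2z-k)}$ to the sum in Lemma~\ref{lem:match}. So $\Pr[D<k]\le\exp(-ce^{\alpha(\kappa'-k)})+2/n$ for these $k$. At the smallest of them the first term is below $1/n$. By monotonicity,
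\begin{equation}\label{eq:lowtail}
\Pr[D<k]\le\exp\big(-ce^{\lambda(\kappa'-k)}\big)+3/n\qquad\text{for all }k\le\kappa' .
\end{equation}
Summing over $1\le k\le\kappa'=O(L^4)$ gives $\E D\ge\kappa'-O(1)$, as required.

Finally let $t>L^4$. Let $\bar h(\ell)$ be the expected height of a fixed agent $v$ after $\ell$ interactions. Then $\bar h(\ell_1+\ell_2)\ge\bar h(\ell_1)+\bar h(\ell_2)$. Indeed, take a longest chain ending at $v$ within the last $\ell_2$ interactions, and an agent $v'$ of its first member ($v'=v$ if the chain is empty). As $v'$ is independent of the first $\ell_1$ interactions, we can prepend a chain of expected length $\bar h(\ell_1)$.

If $i$ agents have reached a given height, then the next interaction adds another one with probability at least $i(n-i)/\binom n2$. So, from any configuration, all agents reach the current maximum height within $O(nL)$ interactions in expectation. By Markov's inequality and repetition, they do so within $\ell_0=O(nL^2)$ interactions with probability at least $1-1/n$. For $nL^4/3\le\ell\le nL^4$, the case already proved now gives
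\[
\bar h(\ell)\ge(1-1/n)\,\E D(n,\ell-\ell_0)\ge2\gamma\ell/n-O(L^2).
\]
Write $m$ as a sum of such numbers $\ell$. Then $\E D\ge\bar h(m)\ge2\gamma t-O(t/L^2)$, which is $\kappa-O(t/L^2)$ by (\ref{eq:long}).
\qed
\end{proof}

\section{An Upper Bound on Maximum Length of a Dependency Chain}

The sums $h_v+h'_v$ of different agents are dependent, and the past of an agent need not be a tree. We show that, in continuous time, both effects can only shorten the longest chain. The tool is the Harris inequality for Poisson processes \cite[Theorem 20.4]{LP}: if events $\mathcal A$ and $\mathcal B$ are both preserved by deleting points, then $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.

\begin{theorem}\label{th:upper}
For all $m\ge n$, $\E(D-\kappa)_+=O(1+t/L^2)$. Moreover, if $t=o(L^2)$ and $k=\kappa+O(1)$, then $\Pr[D<k]\ge e^{-\mu_k}-o(1)$.
\end{theorem}
\begin{proof}
Put $\tau=t(1+n^{-1/3})$. Let each pair interact at the points of an independent Poisson process of rate $1/(n-1)$ on $[0,2\tau]$, and let $D^*$ be the maximum length of a chain. The number of interactions is Poisson with mean $m(1+n^{-1/3})$. By Chebyshev's inequality it is at least $m$ with probability $1-o(1)$. Hence $\Pr[D\ge k]\le(1+o(1))\Pr[D^*\ge k]$, uniformly in $k$ and $m$.

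Let $p_j(s)$ be the probability that a fixed agent $v$ has height at least $j$ at time $s$. The agent interacts at rate $1$. So for $j\ge1$ and any fixed $v'\ne v$, the Harris inequality gives
\[
p_j'(s)+p_j(s)=\Pr[\max(h_v,h_{v'})\ge j-1\text{ at time }s]\le g(p_{j-1}(s)).
\]
By induction and (\ref{eq:u}), $p_j\le u_j$.

Apply Remark~\ref{rem:cut} with the cut at time $\tau$. Since $h_v$ and $h'_v$ are independent,
\[
\Pr[h_v+h'_v\ge k]\le P_k:=\Pr[H_\tau+H'_\tau\ge k].
\]
The $n$ events $h_v+h'_v<k$ are preserved by deleting points, so $\Pr[D^*<k]\ge(1-P_k)^n$. Therefore
\begin{equation}\label{eq:harris}
\Pr[D<k]\ge e^{-nP_k}-o(1)\qquad\text{and}\qquad\Pr[D\ge k]\le2nP_k .
\end{equation}

Let $t\le\delta L^2$. Rescaling the points in (\ref{eq:theta}) to $[0,1]$ shows that $u_j(t)/t^j$ is non-increasing in $t$. Applying this to each of the two trees in turn gives $nP_k\le(\tau/t)^{2k}\mu_k$ for $k\ge0$. For $k=O(L^2)$ the factor is $1+o(1)$, so (\ref{eq:harris}) proves the second assertion. Since $\beta>\frac34$, (\ref{eq:fup}) also gives
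\begin{equation}\label{eq:uptail}
\Pr[D\ge k]\le Ce^{-(k-\kappa)/2}\qquad\text{for all }k\ge\kappa ,
\end{equation}
and hence $\E(D-\kappa)_+=O(1)$.

Let $t>\delta L^2$. Apply Lemma~\ref{lem:window} with $s=\tau$ and $\alpha=\lambda+\tau^{-1/2}$. Its hypothesis holds, as $\rho_\alpha\sim\tau^{-1/2}$ and $x\sim\gamma\tau$. Since $\psi(\alpha)=\gamma\alpha+O(1/\tau)$, for $k\ge2\gamma\tau$ we obtain
\[
nP_k\le Cn\tau^{-3/2}e^{-\lambda(k-2\gamma\tau)}\le Ce^{-\lambda(k-\kappa'')},
\]
where $\kappa''=2\gamma\tau+(L-3\log L)/\lambda$. Thus $\E(D-\kappa'')_+=O(1)$ by (\ref{eq:harris}), and $\kappa''=\kappa+O(t/L^2)$ by (\ref{eq:long}).
\qed
\end{proof}

The two bounds combine into our main result.

\begin{theorem}\label{th:main}
Let $D$ be the maximum length of a dependency chain in $m\ge n$ independent uniformly random interactions among $n$ agents, and let $t=m/n$. Then, uniformly in $m$,
\[
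\E|D-\kappa|=O\Big(1+\frac t{\log^2n}\Big).
\]
If in addition $m=o(n\log^2n)$, then, uniformly over the integers $k$,
\[
\Pr[D<k]=\exp\big(-\chi e^{\beta(\kappa-k)}\big)+o(1),
\]
where $\chi$, defined after (\ref{eq:mu}), lies between two positive absolute constants.
\end{theorem}
\begin{proof}
The first claim follows from Theorems \ref{th:lower} and~\ref{th:upper}, since $|x|=2x_+-x$. By the same theorems and Lemma~\ref{lem:mu}, the second holds for $|k-\kappa|\le R$, for each fixed $R$. Both sides are monotone in $k$. Since $\beta\ge\lambda$ and $c\le\chi\le C$, the right side is arbitrarily close to $0$ and $1$ at the ends of this range when $R$ is large. So the claim extends to all $k$.
\qed
\end{proof}

\begin{corollary}\label{cor:two}
Let $n\le m=o(n\log n)$, let $\Lambda_k=\frac n4e^{-2t}(4t)^k/k!$, and let $k^*$ be an integer with $|k^*-\kappa|\le\frac23$. Then $D\in\{k^*-1,k^*\}$ with probability $1-o(1)$, and
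\[
\sup_{k\ge0}\big|\Pr[D<k]-e^{-\Lambda_k}\big|=o(1),\qquad\E D=k^*-e^{-\Lambda_{k^*}}+o(1).
\]
In contrast, if $m=\Omega(n\log n)$ and $m=o(n\log^2n)$, then no set of bounded size contains $D$ with probability $1-o(1)$.
\end{corollary}
\begin{proof}
In the first case $\beta\to\infty$, so $\Pr[D<k^*-1]\to0$ and $\Pr[D<k^*+1]\to1$. By Lemma~\ref{lem:mu}, $\Pr[D<k^*]=e^{-\Lambda_{k^*}}+o(1)$, $\Lambda_{k^*-1}\to\infty$ and $\Lambda_{k^*+1}\to0$. As $\Lambda_k$ is unimodal in $k$ and $\Lambda_0\to\infty$, the approximation holds for all $k\ge0$. By (\ref{eq:lowtail}) and (\ref{eq:uptail}), $D-\kappa$ is uniformly integrable, which gives the formula for $\E D$.

In the second case $\lambda\le\beta=O(1)$. By Theorem~\ref{th:main}, for every fixed $R$, each integer within distance $R$ of $\kappa$ has probability bounded away from zero.
\qed
\end{proof}

For $t=1$ we have $\kappa=K-\frac12+o(1)$, so we may take $k^*=\lfloor K\rfloor$. This gives the sharp form of the theorem of Czumaj and Lingas.

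\begin{corollary}\label{cor:round}
For a round of $n$ interactions, let $K\log\frac K{4e}=\log n-2$ and $k=\lfloor K\rfloor$. Then $D\in\{k-1,k\}$ with probability $1-o(1)$, and
\[
\E D=k-\exp\Big(-\frac{n\,4^{k-1}}{e^2\,k!}\Big)+o(1).
\]
\end{corollary}

\section{Final Remarks}

The lower bound in \cite{CL21} comes from the largest number $N$ of interactions of a single agent in a round, and its authors found it surprising that this gives the right order. Corollary~\ref{cor:round} measures the gap. It yields, with probability $1-o(1)$,
\[
D=\frac{\log n}{\log\log n}\Big(1+\frac{\log\log\log n+\log(4e)+o(1)}{\log\log n}\Big).
\]
The usual balls-into-bins estimate (cf.\ \cite{Go}) is $N\log\frac N{2e}=\log n+O(\log\log n)$, which gives the same expansion with $2e$ in place of $4e$. So $D/N\to1$ in probability, but $D-N$ is asymptotic to $\log2\cdot\log n/(\log\log n)^2$. The extra factor $2$ arises because a chain may continue through either agent of each interaction.

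Increasing paths in randomly edge-ordered graphs are closely related. Angel, Ferber, Sudakov and Tassion \cite{AFST} and Broutin, Kam\v{c}ev and Lugosi \cite{BKL} found the leading term of their maximum length. Such a path must cross every edge it uses, whereas a dependency chain may stay with one agent, and the constants differ. Lemmas \ref{lem:tail} and~\ref{lem:theta} concern upper deviations of one particular branching random walk; moderate deviations of general ones are studied by Chataignier and Luo \cite{ChL}.

Three questions are not settled here. We have no closed form for $\chi$ when $m=\Omega(n\log n)$. We do not obtain the distribution of $D$ when $m=\Omega(n\log^2n)$. Finally, the heuristics and simulations of \cite{BD,ZBD} predict that a finite population lowers the long-run speed by $\Theta(1/\log^2n)$. This would make the term $t/\log^2n$ in Theorem~\ref{th:main} necessary for our $\kappa$, but we prove only that the slowdown is at most of this order.

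\end{document}
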